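# REPETITIVE PLAY OF A FINITE GAME WITH NORMAL OBSERVATION ERRORS: LARGE ERRORS REMOVE REGRET, SMALL ONES NEED NOT

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Suppose that a finite game is played repeatedly and that each player sees the past moves of the others only through random errors. The simplest conduct is to estimate the frequencies of those moves and use a best reply to the estimate. A player's *regret* is the difference between his average loss and the Bayes loss against the true frequencies. The question is whether it tends to zero.

Without errors it need not. Hannan [9] overcame this by randomizing the frequencies artificially, and Samuel [16] did the same in the statistical problem. Van Ryzin [18] discovered that the errors of observation can do the work of the randomization. Jílovec and Šubert [11] derived both results from common theorems, for two states and arbitrarily many actions: errors of any positive variance and finite third moment give expected regret $O(n^{-1/2})$. Devroye, Lugosi and Neu [5] later used random-walk perturbations in prediction with expert advice.

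These results on accumulated errors concern an opponent who fixes his moves in advance. A real opponent reacts to the player's moves, and therefore to the player's errors. The usual reduction to a fixed sequence requires fresh randomization at every step [2, Lemma 4.1]. Indeed, Li and Tewari [13, Theorem 4.5] show, for a related rule, that a specially designed opponent can exploit a perturbation which is not renewed.

The most natural case is that in which *all* players follow the simple rule and move simultaneously. This is fictitious play with noisy observations. Ordinary fictitious play has vanishing regret when changes of action are rare [8], and its continuous-time version has vanishing regret as well [15]. In discrete time, however, the players can miscoordinate for ever [7]. Regret bounds under noise are known for regularized replies in continuous time [1]. I know of no result which decides, for general finite games, whether errors of fixed variance remove the regret of simultaneous exact replies.

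This paper shows that, for independent normal errors of variance $\sigma^2$, the answer depends on $\sigma$ (Theorem 3).

* In **every** finite game, with any number of players, the expected absolute regret is $O(\sqrt{\log n/n})$ once $\sigma$ exceeds a constant. The constant depends on the game but not on the number $n$ of plays.
* In an explicit game of three players with two actions each, for every sufficiently small $\sigma>0$, the regret of each player converges almost surely to a **positive** constant.

Thus one and the same game has both regimes. The failure occurs although the errors are unbounded and disrupt the play infinitely often.

Both results come from the changes of volume caused by one step of the play. Conservation of volume in continuous-time game dynamics is classical [10], and Cheung and Piliouras [3] studied how discrete steps destroy it for multiplicative weights. Here volume is lost only where at least two players are nearly indifferent, that is, near sets of codimension two. Theorem 1 uses an entropy balance in the spirit of Nash [14]. Its main difficulty is that Hardy's inequality fails in codimension two, and Lemma 1 supplies a substitute. In Theorem 2 the discrete steps create an average inward drift of order $1/|x|$, the critical order in Lamperti's problem [12].

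I do not prove that a single critical variance separates the two regimes, or that the logarithm is necessary. Whether small normal errors can fail in a two-person game also remains open.

## II. PREREQUISITES

Player $i\in\{1,\dots,m\}$ has a finite set $A_i$ of actions and a loss $w_i(a,\vartheta)$, where $a\in A_i$ and $\vartheta\in\Theta_i=\prod_{j\ne i}A_j$. We identify $\vartheta$ with a unit vector of $R^{\Theta_i}$ and extend $w_i(a,\cdot)$ linearly. Let $\Phi_i(x)=\min_a w_i(a,x)$, and let $b_i(x)$ be the first minimizing action in a fixed order.

At step $k$ the players simultaneously choose $a_k^i=b_i(X^i_{k-1})$, where

$$X_0^i=0,\qquad X_k^i=X_{k-1}^i+\vartheta_k^i+h_k^i .$$

Here $\vartheta_k^i$ is the joint move of the others, and the $h^i_k$ are independent normal vectors with mean zero and covariance $\sigma^2$ times the identity. With $\bar\vartheta^i_n=n^{-1}\sum_{k\le n}\vartheta^i_k$, the regret is

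$$\rho_n^i=\frac1n\sum_{k=1}^n w_i(a_k^i,\vartheta_k^i)-\Phi_i(\bar\vartheta_n^i).$$

Put $\lambda_k^i=w_i(a_k^i,X_k^i)-\Phi_i(X_k^i)\ge0$. Since $w_i(a^i_k,X^i_{k-1})=\Phi_i(X^i_{k-1})$, summation gives

$$n\rho_n^i=\sum_{k=1}^n\lambda_k^i+\Big[\Phi_i(X_n^i)-\Phi_i(n\bar\vartheta_n^i)-\sum_{k=1}^n w_i(a_k^i,h_k^i)\Big].\tag{1}$$

The function $\Phi_i$ is Lipschitz, and the last sum is a martingale whose increments have bounded variance. Hence the bracket has mean absolute value $O(\sigma\sqrt n)$ and is $o(n)$ almost surely.

Let $R^N=V_1\oplus\dots\oplus V_m$ be an orthogonal decomposition. Let $\mathcal H$ be a finite set of hyperplanes through the origin, each having its normal in some $V_i$; such a hyperplane *belongs to* $i$. The components of the complement of their union are the *cells*. A bounded Borel map $v:R^N\to R^N$ is *admissible* if

(P1) $v$ is constant on each cell;

(P2) the $V_i$-component of $v$ is the same on any two cells separated only by hyperplanes belonging to $i$.

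Take $H,H'\in\mathcal H$ belonging to different players. No third member of $\mathcal H$ contains $H\cap H'$, so the other hyperplanes cut $H\cap H'$ into relatively open cones. If $\Gamma$ is one of these, we call $(H,H',\Gamma)$ a *corner*. We then write $x=(y,z)$, where $z\in H\cap H'$ and $y=(y_1,y_2)$ gives the coordinates along the two unit normals.

Four cells adjoin $\Gamma$. By (P2), in the one where $y$ has signs $(s_1,s_2)$, the $y$-component of $v$ has the form $(\alpha_{s_2},\beta_{s_1})$. The corner is *contracting* if

$$(\alpha_+-\alpha_-)(\beta_+-\beta_-)>0 .$$

Let $Z$ be the set of points $x$, lying in a cell, such that $x+v(x)=x'+v(x')$ for another point $x'$ lying in a cell. Admissible maps have the following two properties.

1) *At a contracting corner, one of the four vectors $(\alpha_{s_2},\beta_{s_1})$ is nonzero and parallel to a ray inside its own open quadrant.*

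2) *For some $C$, every point of $Z$ either satisfies $|y|\le C$, $z\in\Gamma$ for a contracting corner, or lies within distance $C$ of one of finitely many subspaces of codimension three.*

For 1), reversing $y_1$ if necessary makes both differences positive. Choose $s_2$ with $s_2\alpha_{s_2}>0$ and $s_1$ with $s_1\beta_{s_1}>0$. The corresponding vector has signs $(s_2,s_1)=s_1s_2(s_1,s_2)$, as required.

For 2), take $x,x'$ as in the definition of $Z$. Suppose that all hyperplanes separating them belong to one player $i$. Then (P2) gives them equal $V_i$-components, so no hyperplane separates them, and (P1) gives $x=x'$. Hence they are separated by some $H,H'$ of different players.

Since $|x-x'|\le2\sup|v|$, both $|x-x'|$ and $|y|$ are at most a constant $C'$. If a third hyperplane passes within $C'$ of $x$, then $x$ is at bounded distance from the intersection of the three. Otherwise $x$ and $x'$ lie in opposite cells at one corner, and $z\in\Gamma$. Then

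$$y_1-y_1'=-s_2(\alpha_+-\alpha_-),\qquad y_2-y_2'=-s_1(\beta_+-\beta_-)$$

have signs $s_1,s_2$, so the corner is contracting.

For a Markov chain we write $\mathsf LF(x)=\mathsf E(F(X_1)\mid X_0=x)-F(x)$. Differential entropy is denoted by $\operatorname{Ent}$, and $\mathsf D(u)=\int|\nabla\sqrt u|^2$. The functional $\mathsf D$ is subadditive by the Cauchy–Schwarz inequality. Besides Poincaré's inequality on a disc, we use four classical facts.

**(F1) Hardy's inequality.** If $S$ is a subspace of codimension three and $f\in H^1(R^N)$, then $\int f^2\operatorname{dist}(\cdot,S)^{-2}\le4\int|\nabla f|^2$.

**(F2) Entropy production.** Let $U$ have a bounded density and finite variance, let $\xi$ be an independent standard normal vector, and let $u$ be the density of $U+\sigma\xi$. Then
$$2\sigma^2\mathsf D(u)\le\operatorname{Ent}(U+\sigma\xi)-\operatorname{Ent}(U).$$
This follows from de Bruijn's identity and the decrease of Fisher information under convolution [4, §17.7].

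**(F3) Renewal theorem** [6, XI.9]. Let $S_k$ be a random walk on $R$ with nondegenerate normal steps of mean $b\ne0$. Let $f$ be piecewise continuous, with $f(t)=O(e^{-|t|})$. Then $\sum_{k\ge0}\mathsf Ef(t+S_k)$ is bounded in $t$. It tends to $\int f/|b|$ as $bt\to-\infty$ and to $0$ as $bt\to+\infty$.

**(F4) Foster's criterion** [17, Theorems 11.3.4 and 17.0.1]. Let a chain on $R^N$ have a transition density bounded away from zero on compact sets. Suppose $W$ is locally bounded and bounded below, $\mathsf LW$ is bounded above, and $\mathsf LW\le-c<0$ outside a compact set. Then the chain is positive Harris recurrent. In particular, from every initial state, time averages of bounded functions converge almost surely to their integrals under the invariant probability.

## III. GENERAL THEOREMS

Consider first the chain

$$X_k=X_{k-1}+v(X_{k-1})+\sigma\xi_k,\tag{2}$$

where $v$ is admissible, $X_0$ is any fixed point, $\sigma\ge2$, and the $\xi_k$ are independent standard normal vectors. Let $u_k$ be the density of $X_k$, and put

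$$u=u_1+\dots+u_n,\qquad D=\mathsf D(u).$$

The function $u$ is smooth and positive, and $D<\infty$ by (F2). Until the end of the proof of Theorem 1, constants depend only on $v$ and $\mathcal H$.

**Lemma 1.** *For every contracting corner there are $C$ and $\sigma_*$ such that, for $\sigma\ge\sigma_*$, all $n$ and all $t\ge1$,*

$$\int_{|y|\le t,\ z\in\Gamma}u\le Ct^2(1+D\log^2\sigma).$$

Proof: By property 1) we may rotate the $y$-plane, with new coordinates $(\tau,\eta)$, so that the positive $\tau$-axis lies inside a quadrant whose drift is $(\theta,0)$, $\theta\neq0$. We shall move averages of $u$ along this axis to infinity.

Put $g(y)=\int_\Gamma u(y,z)\,dz$. By the Cauchy–Schwarz inequality, $\int|\nabla\sqrt g|^2\le D$. Let $a(t)$ be the mean of $g$ over $\{|y|\le t\}$, and let $M=\sup_{t\ge1}a(t)$. This is finite because $\int g\le n$, and it is the quantity we must bound.

Let $\delta(x)$ be the distance from $x$ to $\{0\}\times\partial\Gamma$, with $\delta=\infty$ if the relative boundary $\partial\Gamma$ is empty. By (F1),

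$$\int u\,\delta^{-2}\le CD.\tag{3}$$

For a smooth function $f$ of one variable and $|\eta|,|\eta'|\le r$ we have

$$(f(\eta)-f(\eta'))^2\le2r\int f'^2,\qquad f(\eta)^2\le\frac1r\int_{-r}^rf^2+4r\int f'^2.\tag{4}$$

Fix smooth probability densities $\phi$ and $\chi$ supported in $[1,2]$ and $[-1,1]$. Write $\phi_t=t^{-1}\phi(\cdot/t)$, $\chi_r=r^{-1}\chi(\cdot/r)$, and

$$\mu(t,r)=\iint g(\tau,\eta)\,\phi_t(\tau)\chi_r(\eta)\,d\tau\,d\eta .$$

The first inequality of (4) and Minkowski's inequality give

$$\big|\sqrt{\mu(t,r)}-\sqrt{\mu(t,r')}\big|\le C\sqrt{r'D/t},\qquad r\le r'\le t.\tag{5}$$

Take any probability density of size $O(t^{-2})$ on the disc of radius $6t$. By Poincaré's inequality, the root mean square of $\sqrt g$ under this density differs by at most $C\sqrt D$ from the mean of $\sqrt g$ on the disc. Together with (5) for $r'=t$, this gives

$$\big|\sqrt{a(t)}-\sqrt{a(2t)}\big|\le C\sqrt D,\qquad\big|\sqrt{\mu(t,r)}-\sqrt{a(t)}\big|\le C\sqrt D\quad(r\le t).\tag{6}$$

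Now let $t\ge\sigma^8$ and $r=t^{3/4}$. Let $C_0\ge1$ be a large constant. By mollifying an indicator, choose a smooth $\zeta(z)\in[0,1]$ which vanishes where $\operatorname{dist}(z,\Gamma^c)\le C_0t$, equals $1$ where this distance is at least $3C_0t$, and has $j$-th derivatives $O(t^{-j})$. Define

$$F(x)=\zeta(z)\,\chi_r(\eta)\int_{-\infty}^{\tau}(\phi_t-\phi_{2t}).$$

Then $|F|\le C/r$ and $|\nabla^2F|\le C/r^3$. On the support of $F$ we have $t\le\tau\le4t$ and $|\eta|\le r$. If $C_0$ and $\sigma_*$ are large, then $2r\le t$, and this support lies in the cell whose drift has $y$-component $(\theta,0)$. Moreover,

$$\Big|\int u\,\mathsf LF\Big|=|\mathsf EF(X_{n+1})-\mathsf EF(X_1)|\le C/r.\tag{7}$$

Let $Q=[t/2,5t]\times[-2r,2r]$. We evaluate the integral in (7) separately on $Q\times\Gamma$ and on its complement.

On $Q\times\Gamma$, Taylor's formula gives $\mathsf LF=v\cdot\nabla F+O(\sigma^2r^{-3})$. The second inequality of (4), with $t$ in place of $r$, gives $\int_Qg\le Crt(M+D)$. So the remainder contributes at most $C\sigma^2t^{-1/2}(M+D)$.

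On the same set, $v\cdot\nabla F$ differs from $\theta(\phi_t-\phi_{2t})\chi_r$ by $O(1/(rt))$. The difference vanishes unless $t\le\tau\le4t$, $|\eta|\le r$ and $\operatorname{dist}(z,\Gamma^c)\le3C_0t$. For each such $(\tau,z)$, apply the second inequality of (4), again with $t$, to $\sqrt{u(\tau,\cdot,z)}$. Since $\delta\le Ct$ there for $|\eta|\le t$, the difference contributes at most $Ce(t)$, where

$$e(t)=\int_{t\le\tau\le4t}\big(u\delta^{-2}+|\nabla\sqrt u|^2\big).$$

Outside $Q\times\Gamma$ we have $F=0$. Markov's inequality for the fourth moment of a step gives

$$|\mathsf LF(x)|\le C\sigma^4r^{-1}\operatorname{dist}(x,\operatorname{supp}F)^{-4}.$$

If $z\in\Gamma$, this distance is at least $\max(r,|y|-5t)$. Splitting the plane into the disc $|y|\le10t$ and dyadic annuli, we get a contribution of at most $C\sigma^4r^{-5}t^2M$.

If $z\notin\Gamma$, the distance is at least $t$. It is also at least $\delta(x)/7$, because any segment from $z$ into $\Gamma$ meets $\partial\Gamma$ and $|y|\le5t$ on the support. By (3), these points contribute at most $C\sigma^4t^{-2}D$.

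We insert these estimates in (7), and use (5) and (6) to change the width from $t^{3/4}$ to $(2t)^{3/4}$. Writing $\mu(t)=\mu(t,t^{3/4})$ and recalling that $t\ge\sigma^8$, we obtain

$$|\mu(t)-\mu(2t)|\le Ct^{-1/8}(1+M+D)+Ce(t).$$

By (3), $\sum_{j\ge0}e(2^jt)\le CD$. Also $\mu(2^jt)\to0$, since $g$ is integrable. Summation and (6) therefore give

$$a(t)\le C(1+D+M/\sigma),\qquad t\ge\sigma^8.$$

Any $t\ge1$ reaches this range after $O(\log\sigma)$ doublings. The first inequality of (6) thus yields $M\le C(1+D\log^2\sigma+M/\sigma)$. For large $\sigma$ the last term can be absorbed on the left, which proves the lemma.

**Theorem 1.** *For every admissible $v$ there are $\sigma_0$ and $C$ such that, if $\sigma\ge\sigma_0$, the chain (2) satisfies*

$$\sum_{k=1}^n\mathsf P\big(\operatorname{dist}(X_k,H)\le t\big)\le\frac{Ct}{\sigma}\sqrt{n\log(n+1)}$$

*for every initial point, every hyperplane $H$, every $t>0$ and every $n$.*

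Proof: Let $K$ be the number of cells, and let $U_k=X_k+v(X_k)$, $k\ge1$. The map $x\mapsto x+v(x)$ translates each cell. Hence $U_k$ has a bounded density, and $\operatorname{Ent}(X_k)-\operatorname{Ent}(U_k)$ is the conditional Shannon entropy of the cell of $X_k$ given $U_k$. That cell is determined by $U_k$ unless $X_k\in Z$. By (F2),

$$2\sigma^2\mathsf D(u_{k+1})\le\operatorname{Ent}(X_{k+1})-\operatorname{Ent}(X_k)+\mathsf P(X_k\in Z)\log K .$$

We have $2\sigma^2\mathsf D(u_1)=N/2$ and $\mathsf E|X_n-X_0|^2\le C\sigma^2n^2$. Since the normal law maximizes entropy for a given second moment, $\operatorname{Ent}(X_n)-\operatorname{Ent}(X_1)\le C\log(n+1)$. Summing over $k$ gives

$$2\sigma^2D\le C\log(n+1)+\log K\int_Zu .$$

By property 2), Lemma 1 and (F1), $\int_Zu\le C(1+D\log^2\sigma)$. For large $\sigma$ it follows that

$$D\le C\sigma^{-2}\log(n+1).$$

Finally, the integral of $u$ over any hyperplane is at most $\int|\nabla u|\le2\sqrt{nD}$. Integrating this bound across a slab of width $2t$ proves the theorem.

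The condition on $\sigma$ cannot be dropped. To show this we need a lemma on a planar chain.

**Lemma 2.** *Let $(Y_k,Z_k)$ move by a drift plus independent, centred, nondegenerate normal errors in the two coordinates. Suppose the drift of $Y$ depends only on the sign of $Z$ and is at least $1$, while the drift of $Z$ depends only on the sign of $Y$ and is never zero. Then, for $M>0$, the expected number $G(y,z)$ of visits to $[-M,M]^2$ from the starting point $(y,z)$ is bounded and tends to zero at infinity.*

Proof: Fix $L$, and let $\sigma_Y^2$ be the variance of the errors of $Y$. For $y\ge-L$, the probability of a visit at time $k$ is at most $\mathsf P(k+\sigma_Y\sqrt k\,\xi\le M+L)$, with $\xi$ standard normal. This bound is summable in $k$. For each fixed $k$, the probability of a visit tends to zero as $(y,z)\to\infty$. So the assertion holds on each half-plane $y\ge-L$.

For $y<-M$, let $T$ be the first time that $Y_k\ge-M$. Then $G(y,z)=\mathsf EG(Y_T,Z_T)$, so $G$ is bounded. It remains to show that $|Z_T|\to\infty$ in probability as $y\to-\infty$, uniformly in $z$.

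Up to time $T$, the second coordinate agrees with a random walk $\tilde Z$ of constant nonzero drift, independent of the errors of $Y$. Given $\tilde Z$, the first coordinate agrees up to time $T$ with a normal walk $\tilde Y$ having bounded deterministic drifts. The density of $\tilde Y_{k-1}$ is $O(k^{-1/2})$, so for $k\ge2$

$$\mathsf P(T=k\mid\tilde Z)\le\mathsf P(\tilde Y_{k-1}<-M\le\tilde Y_k\mid\tilde Z)=O(k^{-1/2}).$$

For fixed $k$ the left side tends to zero uniformly as $y\to-\infty$. Hence so does its supremum over $k$. By (F3), the expected number of visits of $\tilde Z$ to $[-L,L]$ is bounded uniformly in $z$. Therefore $\mathsf P(|Z_T|\le L)\to0$, and the lemma follows.

For $x\in R^3$ let $s(x)\in\{-1,1\}^3$ be its vector of signs, zero counting as positive. Define $v(s)$ by the following table.

| $(s_2,s_3)$ | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
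| $v_1$ | $-1$ | $-11$ | $5$ | $1$ |
| $v_2$ | $3s_1$ | $s_1$ | $3s_1$ | $s_1$ |
| $v_3$ | $16s_1$ | $16s_1$ | $s_1$ | $s_1$ |

The component $v_j$ does not depend on $s_j$, so this drift is admissible.

**Theorem 2.** *There is $\varepsilon>0$ with the following property. Let the $\xi_k$ be independent and identically distributed, with independent centred normal coordinates of standard deviations $\sigma_1,\sigma_2,\sigma_3\in(0,\varepsilon]$. Then the chain*

$$X_k=X_{k-1}+v(s(X_{k-1}))+\xi_k$$

*is positive Harris recurrent. For each $j$, from every initial point,*

$$\frac1n\sum_{k=1}^n\big(|X_{k,j}|-s_j(X_{k-1})X_{k,j}\big)\tag{8}$$

*converges almost surely to a positive constant.*

Proof: We construct a function $W$ for (F4). In this proof $|x|=\sum_j|x_j|$. The constants $c,c_1,C_0,\gamma$ are absolute, while those in $O(\cdot)$ may depend on the $\sigma_j$.

*An invariant of the drift.* Put

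$$r_1=(1,-1),\quad r_2=(16,-5),\quad r_3=(0,1),\quad r_4=(-1,2),\quad r_5=(-3,1).$$

These vectors are in counterclockwise order. The angles from $r_1$ to $r_4$ and from $r_2$ to $r_5$ are less than $\pi$, since both determinants equal $1$. Let $I:R^3\to R^2$ be linear on each closed orthant, with values on the unit vectors

$$I(-e_3)=r_1,\quad I(e_2)=r_2,\quad I(\pm e_1)=r_3,\quad I(-e_2)=r_4,\quad I(e_3)=r_5 .$$

The three vectors of each orthant lie in an open half-plane, so $|I(x)|\ge c|x|$. The range of $I$ is the union of the four sectors between consecutive $r_l$.

If $I_s$ is the linear map agreeing with $I$ on the orthant $s$, then for all $x$

$$I(x)=I_sx+\sum_j\kappa_j(|x_j|-s_jx_j),\qquad\kappa_1=(0,1),\ \ \kappa_2=(\tfrac{15}2,-\tfrac32),\ \ \kappa_3=(-1,0).\tag{9}$$

Furthermore $I_sv(s)=0$. For the four columns of the table, this says that

$$-r_3+3r_2+16r_5,\qquad-11r_3+r_2-16r_1,\qquad5r_3-3r_4+r_5,\qquad r_3-r_4-r_1$$

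all vanish, as they do.

*An inequality on the faces.* On the range of $I$ define $\Lambda(p)=\frac12(p_1^2+10p_2^2)$, adding $\frac32(5p_1+16p_2)^2$ between $r_1$ and $r_2$, and $\frac32(2p_1+p_2)^2$ between $r_4$ and $r_5$. Its gradient is continuous and is linear on each sector. By interpolating in the angle, extend $\Lambda$ to a function on $R^2$ which is homogeneous of degree two and has a Lipschitz gradient.

Let $q_j=\kappa_j\cdot\nabla\Lambda$. The next table lists its values. It also defines four functions $\psi_{s_2s_3}$, each linear on every sector.

| | $r_1$ | $r_2$ | $r_3$ | $r_4$ | $r_5$ |
|---|---|---|---|---|---|
| $q_1$ | −538 | −50 | 10 | 20 | −5 |
| $q_2$ | −423 | 195 | −15 | −37.5 | −240 |
| $q_3$ | 164 | −16 | 0 | 1 | 33 |
| $\psi_{++}$ | 0 | 0 | 6 | 20 | 0 |
| $\psi_{+-}$ | 0 | −200 | 7 | 0 | 0 |
| $\psi_{-+}$ | 0 | 0 | −7 | −60 | 0 |
| $\psi_{--}$ | 0 | 0 | −6 | −20 | 0 |

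Set

$$\Psi_s(x)=s_1\big(\psi_{s_2s_3}(I(x))-\gamma x_2\big),\qquad d(x)=|x_1|+|x_2|.$$

Each $\Psi_s$ is Lipschitz on $R^3$ and vanishes on the $x_3$-axis, so $|\Psi_s|\le C_0d$. If $x$ and $x+v(s)$ both lie in the orthant $s$, then

$$\Psi_s(x+v(s))\le\Psi_s(x)-\gamma.\tag{10}$$

Given $s$, let $J_j$ be $\Psi_s$ with $s_j$ set to $+1$, minus $\Psi_s$ with $s_j$ set to $-1$. We claim that, for a small fixed $\gamma>0$,

$$v_j^2\,q_j(I(x))+v_jJ_j(x)\le-c|x|\tag{11}$$

on the face $x_j=0$ of every closed orthant $s$. For $\gamma=0$, the left side divided by $|v_j|$ is shown below, evaluated at every $r_l$ in the image of the face.

| Face | Expression | Vectors | Values |
|---|---|---|---|
| $x_1=0$, $(s_2,s_3)=(+,+)$ | $q_1-2\psi_{++}$ | $r_2,\dots,r_5$ | −50, −2, −20, −5 |
| $x_1=0$, $(+,-)$ | $11q_1-2\psi_{+-}$ | $r_1,r_2$ | −5918, −150 |
| $x_1=0$, $(-,+)$ | $5q_1+2\psi_{-+}$ | $r_4,r_5$ | −20, −25 |
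| $x_1=0$, $(-,-)$ | $q_1+2\psi_{--}$ | $r_1,\dots,r_4$ | −538, −50, −2, −20 |
| $x_2=0$, $s_3=-1$ | $q_2+\psi_{+-}-\psi_{--}$ | $r_1,r_2,r_3$ | −423, −5, −2 |
| $x_2=0$, $s_3=1$ | $3q_2+\psi_{++}-\psi_{-+}$ | $r_3,r_4,r_5$ | −32, −32.5, −720 |
| $x_3=0$, $s_2=1$ | $16q_3+\psi_{++}-\psi_{+-}$ | $r_2,r_3$ | −56, −1 |
| $x_3=0$, $s_2=-1$ | $q_3+\psi_{-+}-\psi_{--}$ | $r_3,r_4$ | −1, −39 |

All values are negative. Linearity on the sectors proves (11) for $\gamma=0$, and hence for small $\gamma>0$.

*One step of the chain.* Let $X'$ be the state following $x$, and let $s=s(x)$. Define

$$\ell_j=\mathsf E(|X_j'|-s_jX_j'),\qquad\nu_j=\mathsf P(X_j'\ge0)-1_{\{x_j\ge0\}},\qquad\omega=\sum_je^{-|x_j|}.$$

When the other two signs are fixed, $\ell_j$ and $\nu_j$ are piecewise continuous functions of $x_j$ with Gaussian decay. Also, $\ell_j$ is bounded away from zero on bounded intervals. Integrating first over $x_j$, for a fixed step, gives

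$$\int\nu_j\,dx_j=v_j,\qquad\int\ell_j\,dx_j=m_j:=v_j^2+\sigma_j^2\ge1.\tag{12}$$

By (9), $I(X')-I(x)=I_s\xi+\sum_j\kappa_j(|X'_j|-s_jX'_j)$. Taylor's formula yields

$$\mathsf L(\Lambda\circ I)\le\sum_jq_j(I)\ell_j+C_0\varepsilon^2+O(\omega).\tag{13}$$

Let $\Psi(x)=\Psi_{s(x)}(x)$ and $s'=s(X')$. The increment of $\Psi$ is

$$[\Psi_{s'}(X')-\Psi_{s'}(x)]+[\Psi_{s'}(x)-\Psi_s(x)].$$

By (10) and the Lipschitz property, the first bracket has expectation at most $-\gamma+C_0\varepsilon+O(\omega)$. If at most one sign changes, the second equals $\sum_jJ_j(x)(1_{\{X'_j\ge0\}}-1_{\{x_j\ge0\}})$. In every case both of these expressions are $O(d)$. Hence

$$\mathsf L\Psi\le-\gamma+C_0\varepsilon+\sum_jJ_j\nu_j+O(\omega)+O\Big(d\sum_{i\ne j}e^{-|x_i|-|x_j|}\Big).\tag{14}$$

Fix $\varepsilon$ small enough that the constant terms of (13) and (14) sum to at most $-\gamma/2$, and that (11) remains true, with a smaller $c$, when $v_j^2$ is replaced by $m_j$. The Lipschitz property then gives, throughout the orthant,

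$$q_j(I)\le-v_jJ_j/m_j-2c_1|x|+C_0|x_j|$$

for some $c_1>0$. Since $|x|\ge d$, it follows that

$$\begin{aligned}q_j(I)\ell_j+J_j\nu_j\le{}&J_j\Big(\nu_j-\frac{v_j}{m_j}\ell_j\Big)-c_1d\Big(\ell_j-\frac{m_j}2e^{-|x_j|}\Big)\\&-\frac{c_1}2d\,e^{-|x_j|}-c_1|x|\ell_j+O(\omega).\end{aligned}\tag{15}$$

*Removal of the terms with zero integral.* Call a function *negligible* if it is bounded on each set $\{d\le M\}$ and is uniformly $o(1+d\omega)$ as $d\to\infty$. Let $\epsilon(\cdot)$ denote any bounded nonnegative function on $R$ which vanishes at infinity. Then $\omega$ and $\epsilon(x_j)$ are negligible. Also, for $i\ne j$,

$$e^{-|x_i|}\epsilon(x_j)=o(\omega)\quad\text{as }|x_i|+|x_j|\to\infty.\tag{16}$$

In particular, $d\,e^{-|x_i|}\epsilon(x_j)$ is negligible when $\{i,j\}=\{1,2\}$.

By (12), the first line on the right of (15) is a finite sum of terms $B(x)1_E(x)f(x_j)$. In each term, $E$ prescribes the two signs other than $s_j$, the function $B$ is Lipschitz and $O(d)$, and $f$ is as in (F3), with $\int f=0$.

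Let $\tilde f$ be the sum in (F3) for the step $v_j+\xi_j$ used on $E$. It is bounded and vanishes at both ends of the line. The increment of $B1_E\tilde f$ equals

$$\begin{aligned}&B(x)1_E(x)[\tilde f(X'_j)-\tilde f(x_j)]+[B(X')-B(x)]1_E(X')\tilde f(X'_j)\\&\qquad+B(x)[1_E(X')-1_E(x)]\tilde f(X'_j).\end{aligned}$$

Taking expectations, we obtain

$$\mathsf L(B1_E\tilde f)\le-B1_Ef+\epsilon(x_j)+d\sum_{i\ne j}e^{-|x_i|}\epsilon(x_j).$$

Let $W_1$ be the sum of $\Lambda\circ I$, $\Psi$ and all the functions $B1_E\tilde f$. By (13)–(16), there are a square $S=[-M,M]^2$ and a constant $C_1$, depending on the $\sigma_j$, such that

$$\mathsf LW_1\le-\frac\gamma2-\frac{c_1}4d\omega-c_1|x|\ell_1+C_1d\sum_{i=1}^21_S(x_i,x_3)+\text{negligible}.\tag{17}$$

*Removal of the corner terms.* Let $\{i,l\}=\{1,2\}$, and freeze $s_l$ in the table of $v$. Then $v_i$ has constant sign and $|v_i|\ge1$. So, after a reflection if necessary, the coordinates $(x_i,x_3)$ form a chain to which Lemma 2 applies. Let $G_i(x_i,x_3;s_l)$ be its expected number of visits to $S$, counting time zero.

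Regard $G_i$ as a function of $x$ by putting $s_l=s_l(x)$. For one step, the coordinates $(x_i,x_3)$ of the true chain move as those of the frozen chain, and $s_l$ changes with probability $O(e^{-|x_l|})$. Decomposing the increment as above gives

$$\mathsf L(d\,G_i)\le-d\,1_S(x_i,x_3)+\epsilon(x_i)+d\,e^{-|x_l|}\epsilon(x_i).$$

The last two terms are negligible. By (17), the function $W=W_1+C_1d\,(G_1+G_2)$ therefore satisfies

$$\mathsf LW\le-\frac\gamma2-\frac{c_1}4d\omega-c_1|x|\ell_1+\text{negligible}.$$

The right side is at most $-\gamma/4$ when $d$ exceeds some $M'$. On $\{d\le M'\}$ the negligible term is bounded and $\ell_1$ is bounded away from zero, so the same inequality holds there for large $|x|$. Also $\mathsf LW$ is bounded above. Finally, $W=\Lambda\circ I+O(|x|)$ is locally bounded and bounded below. Hence (F4) applies.

Let $\pi$ be the invariant probability. The summands of (8) have bounded variances and conditional means $\ell_j(X_{k-1})$. By (F4) and the strong law for martingale differences, (8) converges almost surely to $\int\ell_j\,d\pi$. This is positive because $\ell_j>0$ everywhere, and the theorem is proved.

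## IV. APPLICATION TO THE REPETITIVE PLAY

We return to the play described in Section II.

**Theorem 3.** *Let all players simultaneously use best replies, with a fixed order for ties, to observations having independent normal errors of variance $\sigma^2$.*

(a) *For every finite game there are constants $\sigma_0$ and $c$ such that, for all $\sigma\ge\sigma_0$, all players $i$ and all $n$,*

$$\mathsf E|\rho_n^i|\le c\,\sigma\sqrt{\frac{\log(n+1)}n}.$$

*For these $\sigma$, the expected number of changes of action in $n$ plays is at most $c\sqrt{n\log(n+1)}$, and $\rho_n^i\to0$ almost surely.*

(b) *Let three players have actions $s_i\in\{-1,1\}$ and losses $-s_iv_i(s)$, with $v$ as in Theorem 2. There is $\sigma'>0$ such that, for every $\sigma\in(0,\sigma']$, each of the three regrets converges almost surely to a positive constant.*

Proof: (a) Take $V_i=R^{\Theta_i}$. Let $\mathcal H$ consist of the hyperplanes $w_i(a,x^i)=w_i(a',x^i)$, omitting equations which hold identically. The $i$-th component of the drift is the unit vector of the joint move $(b_j(x^j))_{j\ne i}$. It is constant on cells and does not depend on $x^i$. So the drift is admissible, and $X_k=(X^1_k,\dots,X^m_k)$ is a chain of the form (2).

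Put $T_k=\sup|v|+\sigma|\xi_k|$. These variables are identically distributed, and $T_k$ is independent of $X_{k-1}$. A change of action after step $k$ requires $X_{k-1}$ to be within $T_k$ of some $H\in\mathcal H$. Moreover, $\lambda_k^i\le CT_k$, and $\lambda_k^i=0$ unless such a change occurs.

Condition on the value of $T_k$, apply Theorem 1, and treat the first step separately. The expected number of changes is at most

$$C+C\sigma^{-1}\mathsf ET_1\sqrt{n\log(n+1)},$$

and

$$\sum_{k=1}^n\mathsf E\lambda_k^i\le C\sigma+C\sigma^{-1}\mathsf ET_1^2\sqrt{n\log(n+1)}.$$

Since $\mathsf ET_1^2\le C\sigma^2$, these estimates and (1) prove both bounds.

By Markov's inequality and the Borel–Cantelli lemma, $\rho_n^i\to0$ almost surely along $n=k^3$. The increments of $n\rho_n^i$ are bounded, so the whole sequence converges.

(b) Put $x_i=\sum_{\vartheta\in\Theta_i}v_i(\vartheta)X^i(\vartheta)$. The estimated total loss of the action $s_i$ is $-s_ix_i$, so the best reply is the sign of $x_i$, and $\Phi_i=-|x_i|$. After the first step, ties have probability zero. From then on $(x_1,x_2,x_3)$ is the chain of Theorem 2, with error variances $148\sigma^2$, $20\sigma^2$ and $514\sigma^2$.

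The variables $\lambda_k^i$ are the summands of (8). With $\sigma'=\varepsilon/\sqrt{514}$, the assertion follows from Theorem 2 and (1), which finishes the proof.

A distribution on joint moves is a coarse correlated equilibrium if no player gains by replacing his move with a constant action. Under (a), the empirical distribution of play therefore approaches the set of these equilibria almost surely. Under (b), it eventually stays at a positive distance from that set.

## Summary

All players of a repeated finite game simultaneously use best replies to the frequencies of the others' moves, observed with independent normal errors of fixed variance. They add no randomization of their own. If the variance exceeds a constant depending only on the game, every player's expected absolute average regret is $O(\sqrt{\log n/n})$, and the empirical distribution of play approaches the coarse correlated equilibria almost surely. In an explicit game of three players with two actions each, every sufficiently small positive variance makes each player's average regret converge almost surely to a positive constant.
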